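# Sharp Oscillation Bounds for the Hybrid Gradient-Projection Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Li proved that their hybrid gradient-projection algorithm for smooth convex minimization converges in norm to the minimizer selected by a strongly monotone operator $G$. We strengthen this conclusion to an inequality that is uniform in the objective, the constraint set and the dimension. The step sizes are assumed to have bounded variation and to lie in a compact subset of $(0,2/L)$. The weights are assumed to decrease to zero and to satisfy a doubling condition. Then the squared increments along any $N+1$ iterates sum to $O(N^{(2/\pi)\arcsin\beta})$, where $\beta\in[0,1)$ measures how far $G$ is from a gradient. In particular, the iterates make $O(\varepsilon^{-\pi/\arccos\beta})$ jumps of norm at least $\varepsilon$. Both orders are attained in infinite dimension for every $\beta$. For nonincreasing weights, the doubling condition is necessary for any uniform bound on the number of jumps.

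## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. We study the problem

$$\min_{x\in C}f(x),\tag{1.1}$$

whose solution set $S$ is assumed nonempty. Write $T_\lambda=\operatorname{Proj}_C(I-\lambda\nabla f)$. The gradient-projection algorithm $x_{n+1}=T_{\lambda_n}x_n$ of Levitin and Polyak [1] converges in general only weakly. Xu [2] obtained norm convergence by combining it with Moudafi's viscosity method [3]. Tian and Li [4] also incorporated the hybrid steepest descent step of Yamada [5], and considered

$$x_{n+1}=\theta_n\gamma h(x_n)+(I-\mu\theta_nF)T_{\lambda_n}x_n,\qquad n\ge0.\tag{1.2}$$

Here $F$ is Lipschitz and strongly monotone, and $h$ is a contraction. Put $G=\mu F-\gamma h$. Their main result [4, Theorem 3.5] assumes that $\theta_n\to0$, that $\sum\theta_n=\infty$, that $\lambda_n$ stays away from $0$ and $2/L$, and that both sequences have bounded variation. For suitable $\mu$ and $\gamma$, it states that $x_n$ converges in norm to the solution of

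$$x^*\in S,\qquad\langle Gx^*,x-x^*\rangle\ge0\quad(x\in S).\tag{1.3}$$

Later work on such schemes weakened the parameter conditions [6] and gave rates for residuals or objective values, also for inertial variants [7, 8]. For the iterates themselves, no rate is uniform in $f$. For example, take $C=H=\mathbb R$, $F=I$, $h=0$, $x_0=0$ and $f(x)=\delta(x-1)^2$. Then $x^*=1$, but each fixed iterate tends to $0$ as $\delta\to0$.

The uniform quantitative forms of norm convergence known to us are rates of metastability. They are due to Kohlenbach [9] for a constant anchor, to Körnlein [10] for hybrid steepest descent, and to Kohlenbach and Pinto [11] for viscosity methods. These results apply to general nonexpansive mappings. They locate one long interval on which the sequence is nearly constant. A bound on the total number of $\varepsilon$-jumps is strictly stronger information [12].

Jump bounds of order $\varepsilon^{-2}$ are known for the implicit curve with $F=I$ and constant $h$, by the monotonicity argument analyzed in [9]. They are also known for linear ergodic averages, by the square function inequality of Jones, Ostrovskii and Rosenblatt [13]; see also [14]. We know of no published bound on the number of norm jumps of the nonlinear iteration (1.2).

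We prove such a bound and determine its exact order. The order depends on a decomposition

$$G=\nabla\psi+B,\qquad\psi\ \text{is }m\text{-strongly convex},\quad B\ \text{is }\beta m\text{-Lipschitz},\quad m>0,\quad 0\le\beta<1.\tag{1.4}$$

A decomposition of this kind always exists in the present setting. One can take $\beta=0$ if $G$ is a gradient, and $\beta$ equal to the contraction coefficient of $h$ if $G=I-h$. Set

$$a=\frac2\pi\arcsin\beta,\qquad\sigma=1-a,\qquad q_*=\frac2\sigma=\frac{\pi}{\arccos\beta}.$$

Our conditions on the parameters are the following.

* **(C1)** $\lambda_n\in[\lambda_-,\lambda_+]\subset(0,2/L)$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$.
* **(C2)** $\theta_n\in(0,1]$ is nonincreasing and tends to $0$.
* **(C3)** $D:=\sup_n\theta_n/\theta_{n+\lceil1/\theta_n\rceil}<\infty$.

The doubling condition (C3) holds whenever $1/\theta_{n+1}-1/\theta_n$ is bounded. This includes $\theta_n=\theta_0(n+1)^{-p}$ for $0<p\le1$.

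Under (C1)–(C3) and the standing assumptions of Section 2, Theorem 3.3 gives

$$\sum_{k=1}^N\|x_{n_k}-x_{n_{k-1}}\|^2\le M\big(\|x_0-x^*\|+\|Gx^*\|\big)^2N^a\qquad(n_0<\dots<n_N),$$

with $M$ independent of $H$, $C$ and $f$. Theorem 3.6 shows that the order $N^a$ is attained. Theorem 3.7 shows that, given (C1) and (C2), no uniform jump bound exists if (C3) fails. Thus the hypotheses of [4] alone cannot yield this conclusion.

## 2. Preliminaries

Throughout, $F:H\to H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, $h:H\to H$ is $\rho$-Lipschitz, $\gamma>0$, and

$$0<\mu<2\eta/\kappa^2,\qquad\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)},\qquad c:=\tau-\gamma\rho>0.$$

Since $\tau\ge\mu(\eta-\mu\kappa^2/2)$, this includes the range of $\mu,\gamma$ in [4]. Let $\Phi=f-\min_Cf$ on $C$ and $\Phi=+\infty$ elsewhere. Put
$$X_{s,\lambda}=s\gamma h+(I-s\mu F)T_\lambda.$$

The *structural constants* are $L,\lambda_\pm,\mu,\kappa,\eta,\gamma,\rho,m,\beta$ and, when sequences are involved, $\theta_0$, $D$ and $\sum|\lambda_{n+1}-\lambda_n|$. Up to and including Corollary 3.5, the constants in $\lesssim$ and $O(\cdot)$ depend only on these.

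The first lemma collects standard facts.

**Lemma 2.1.** *Let $\lambda,\lambda'\in(0,2/L)$, $s\in[0,1]$, $x\in H$ and $y=T_\lambda x$.*

*(i) The maps $X_{s,\lambda}$ and $I-sG$ are $(1-cs)$-Lipschitz. In particular, $G$ is $c$-strongly monotone, and (1.4) holds with $m=1$ and $\beta=1-c$.*

*(ii) For every $z\in C$,*
$$\Phi(y)\le\Phi(z)+\lambda^{-1}\langle x-y,y-z\rangle+\tfrac L2\|x-y\|^2.\tag{2.1}$$

*(iii) $\|T_{\lambda'}x-y\|\le|\lambda'/\lambda-1|\,\|x-y\|$.*

*Proof.* (i) The map $T_\lambda$ is nonexpansive, with fixed point set $S$ [2]. Expanding the square shows that $I-\mu F$ is $(1-\tau)$-Lipschitz. Hence $I-s\mu F$ is $(1-s\tau)$-Lipschitz, and the assertions follow.

(ii) The descent lemma and convexity give $f(y)\le f(z)+\langle\nabla f(x),y-z\rangle+\frac L2\|x-y\|^2$. The projection inequality gives $\lambda\langle\nabla f(x),y-z\rangle\le\langle x-y,y-z\rangle$.

(iii) For $y'=T_{\lambda'}x$, the two projection inequalities yield $\|y-y'\|^2\le(\lambda'/\lambda-1)\langle x-y,y-y'\rangle$. ∎

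The next lemma produces the exponent $a$. Its proof uses the classical principle that composition with a contraction decreases a Dirichlet form. Call $z_0,\dots,z_N\in H$ a *chain* if $\langle Gz_i,z_j-z_i\rangle\ge0$ whenever $i\le j$.

**Lemma 2.2.** *Every chain satisfies*

$$\frac{m(1-\beta)}{2\pi}\sum_{k=0}^{N-1}\|z_{k+1}-z_k\|^2+\sigma\sum_{k=0}^{N-1}\langle Gz_k,z_{k+1}-z_k\rangle\le\frac{3\|Gz_N\|^2}{m(1-\beta)}N^a.$$

*Proof.* Divide $G$ by $m$, translate, and move a constant vector from $B$ into $\nabla\psi$. We may then assume that $m=1$, $z_N=0$ and $B0=0$. Strong monotonicity and the chain inequality give
$$(1-\beta)\|z_k\|^2\le\langle Gz_k-G0,z_k\rangle\le\|G0\|\|z_k\|.$$
Hence $|\langle G0,z_k\rangle|\le E:=\|G0\|^2/(1-\beta)$.

Set $z_k=0$ for $k\notin[0,N]$, and let $b_k=Bz_k$. Regard $z$ and $b$ as elements of $\ell^2(\mathbb Z;H)$, with the shift $(Uz)_k=z_{k+1}$. For $l\ge1$,
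$$\langle\nabla\psi(z_k),z_{k+l}-z_k\rangle\le\psi(z_{k+l})-\psi(z_k)-\tfrac12\|z_{k+l}-z_k\|^2.$$
On summing over $k$, the values of $\psi$ cancel. Therefore
$$\sum_{k\in\mathbb Z}\langle Gz_k,z_{k+l}-z_k\rangle\le-\langle z+b,(I-U^l)z\rangle.$$
The terms with $k\ge0$ are nonnegative; denote their sum by $Y_l$. At most $\min(l,N)$ terms with $k<0$ are nonzero, and each is at least $-E$. Thus

$$Y_l+\langle z+b,(I-U^l)z\rangle\le E\min(l,N).\tag{2.2}$$

For $0<\sigma\le1$, the binomial series can be written as

$$(1-\zeta)^\sigma=\sum_{l\ge1}w_l(1-\zeta^l)\quad(|\zeta|\le1),\qquad w_l\ge0,\quad\sum_lw_l=1,\quad w_1=\sigma.\tag{2.3}$$

The tail $\sum_{l>k}w_l$ is the coefficient of $\zeta^k$ in $(1-\zeta)^{\sigma-1}$. So $\sum_lw_l\min(l,N)$ is the coefficient of $\zeta^{N-1}$ in $(1-\zeta)^{\sigma-2}$, namely $\prod_{i=1}^{N-1}(1+a/i)\le3N^a$. Averaging (2.2) with the weights $w_l$ gives

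$$\sigma Y_1+\langle z+b,(I-U)^\sigma z\rangle\le3EN^a.\tag{2.4}$$

We estimate the second term by Parseval's identity in the complexification of $H$. Integrals are over $[-\pi,\pi]$ with respect to $dt/2\pi$. Put $p(t)=|1-e^{it}|^\sigma$. Concavity of the cosine on $[0,\pi/2]$ and the identity $\cos(\pi\sigma/2)=\beta$ give

$$\operatorname{Re}(1-e^{it})^\sigma=p(t)\cos\frac{\sigma(\pi-|t|)}2\ge p(t)\Big(\beta+(1-\beta)\frac{|t|}\pi\Big)\ge\beta p(t)+\frac{1-\beta}{2\pi}|1-e^{it}|^2.\tag{2.5}$$

Apply (2.3) with exponent $\sigma/2$ and $\zeta=\cos t$. Each power of $\cos t$ is a convex combination of the functions $\cos kt$. Hence $p(t)=2^{\sigma/2}(1-\cos t)^{\sigma/2}$ is a nonnegative combination of the functions $1-\cos kt$. For each $k$,
$$\int(1-\cos kt)\|\hat b\|^2=\tfrac12\sum_i\|b_{i+k}-b_i\|^2\le\beta^2\int(1-\cos kt)\|\hat z\|^2.$$
It follows that $\int p\|\hat b\|^2\le\beta^2\int p\|\hat z\|^2$. By Cauchy–Schwarz, $|\langle b,(I-U)^\sigma z\rangle|\le\beta\int p\|\hat z\|^2$. Together with (2.5), this yields
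$$\langle z+b,(I-U)^\sigma z\rangle\ge\frac{1-\beta}{2\pi}\|(I-U)z\|^2.$$
Substitution in (2.4) completes the proof. ∎

For the rest of this section assume (C1)–(C3). Define

$$\Theta(k,n)=\sum_{i=k}^{n-1}\theta_i,\qquad\delta_n=\log\frac{\theta_n}{\theta_{n+1}}+|\lambda_{n+1}-\lambda_n|+|\lambda_{n+2}-\lambda_{n+1}|,$$

$$I_j=\{n:2^{-j-1}<\theta_n\le2^{-j}\},\qquad\bar I_j=I_j\cup(I_j+1)\qquad(j\ge0).$$

The *blocks* $I_j$ are finite intervals. Sums and maxima over empty blocks are taken to be zero.

On passing from $k$ to $k'=k+\lceil1/\theta_k\rceil$, the weight drops by a factor of at most $D$, while $\Theta(k,k')\ge1/D$. Iterating gives $\log(\theta_k/\theta_n)\le(1+D\Theta(k,n))\log D$. Hence there is $K\ge1$, depending only on the structural constants, such that

$$\sum_{i=k}^{n-1}\delta_i\le K(1+\Theta(k,n)),\qquad\theta_n\le D\theta_{n+1},\qquad\sum_{n\in I_j}\delta_n\lesssim1.\tag{2.6}$$

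Put $\nu=c/(2K)\in(0,1)$.

**Lemma 2.3.** *Let $p_n,b_n\ge0$ satisfy $p_0\lesssim1$ and $p_{n+1}\le\pi_np_n+b_n$. Suppose that either $\pi_n=1-c\theta_n$, or $\pi_n=\exp(\alpha\delta_n-(\alpha K+1)\theta_n)$ with $0\le\alpha\lesssim1$. Then:*

*(i) if $b_n\lesssim\theta_n$, then $p_n\lesssim1$;*

*(ii) if $b_n\lesssim\theta_n^2$, then $p_n\lesssim\theta_n^\nu$;*

*(iii) $\displaystyle\max_{n\in\bar I_j}p_n\lesssim2^{-\nu j}+\sum_{i\le j}2^{-\nu(j-i)}\sum_{n\in I_i}b_n$.*

*Proof.* In both cases $\prod_{i=k}^{n-1}\pi_i\lesssim e^{-c\Theta(k,n)}$. By (2.6), $e^{-c\Theta(k,n)/2}\lesssim(\theta_n/\theta_k)^\nu$. Therefore
$$p_n\lesssim\theta_n^\nu+\sum_{k<n}(\theta_n/\theta_k)^\nu e^{-c\Theta(k,n)/2}\,b_k.$$
This gives (iii). For (i) and (ii), use also $\sum_{k<n}\theta_ke^{-c\Theta(k,n)/2}\le\int_0^\infty e^{-ct/2}dt$. ∎

**Lemma 2.4.** *Suppose that $s_n\ge0$ satisfies, for all $k\le n$,*
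$$s_{n+1}\le(1-c\theta_{n+1})s_n+O(\delta_n)(\theta_n+s_n),\qquad\sum_{i=k}^{n-1}\frac{s_i^2}{\theta_i}\lesssim1+\Theta(k,n).$$
*Then $s_n\lesssim\theta_n$ and $\sum_{n\in I_j}s_n\lesssim1$.*

*Proof.* Given $n$, take the largest $k\le n$ with $\Theta(k,n+1)\ge\theta_0$. Then $\Theta(k,n+1)\le2\theta_0$, so the second hypothesis gives an index $l\in[k,n]$ with $s_l/\theta_l\lesssim1$. The first hypothesis gives
$$1+s_{i+1}/\theta_{i+1}\le e^{O(\delta_i)}(1+s_i/\theta_i).$$
Iterating from $l$ to $n$ and using (2.6), we get $s_n\lesssim\theta_n$. Summing the first hypothesis over $I_j$ now gives $\sum_{I_j}\theta_{n+1}s_n\lesssim2^{-j}$, which proves the last claim. ∎

## 3. Main Results

For $s>0$, let $u(s)$ be the unique zero of the maximal, strongly monotone operator $\partial\Phi+sG$. Put $\varphi(s)=\Phi(u(s))$. Then

$$\Delta_s(z):=\Phi(z)-\varphi(s)+s\langle Gu(s),z-u(s)\rangle\ge0\qquad(z\in H).\tag{3.1}$$

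We first record the properties of this curve.

**Proposition 3.1.** *Suppose that $\|Gx^*\|\le1$.*

*(i) $\|u(s)-x^*\|+\|Gu(s)\|\lesssim1$, and for $s>t$,*
$$0\le\frac{\varphi(s)-\varphi(t)}s\le\langle Gu(s),u(t)-u(s)\rangle\le\langle Gu(t),u(t)-u(s)\rangle\le\frac{\varphi(s)-\varphi(t)}t.\tag{3.2}$$
*In particular, $u(s_0),\dots,u(s_N)$ is a chain whenever $s_0>\dots>s_N$.*

*(ii) The length $\ell$ of $u$ over $[t,s]$ satisfies*
$$c\ell^2\le(1/t-1/s)(\varphi(s)-\varphi(t)),\qquad\ell\lesssim\log(s/t).$$

*(iii) $u(s)\to x^*$ as $s\to0$.*

*Proof.* By (3.1),
$$0\le\varphi(s)\le s\langle Gu(s),z-u(s)\rangle\qquad(z\in S).\tag{3.3}$$
Taking $z=x^*$ gives $c\|u(s)-x^*\|\le\|Gx^*\|$. The inequalities $\Delta_s(u(t))\ge0$ and $\Delta_t(u(s))\ge0$, with strong monotonicity, give the last three inequalities in (3.2). They also give
$$c\|u(s)-u(t)\|^2\le(1/t-1/s)(\varphi(s)-\varphi(t)).\tag{3.4}$$
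In particular $\varphi(s)\ge\varphi(t)$, and (i) follows.

Apply (3.4) to the intervals of a partition and use Cauchy–Schwarz to obtain the first bound in (ii). Since $\varphi(s)-\varphi(t)\lesssim s\|u(s)-u(t)\|$, inequality (3.4) also gives $\|u(s)-u(t)\|\lesssim s/t-1$. Refining partitions yields the second bound.

By Lemma 2.2 and $a<1$, the curve is Cauchy as $s\to0$. By (3.3), its limit lies in $S$ and solves (1.3). ∎

We can now treat the implicit scheme of [4] with a fixed step size.

**Theorem 3.2.** *Fix $\lambda\in[\lambda_-,\lambda_+]$. For $s\in(0,1]$, let $x_s$ be the fixed point of $X_{s,\lambda}$. Then $x_s\to x^*$ as $s\to0$, and*
$$\sum_{k=1}^N\|x_{s_k}-x_{s_{k-1}}\|^2\lesssim\|Gx^*\|^2N^a\qquad(1\ge s_0>\dots>s_N>0).$$

*Proof.* If $Gx^*=0$, then $x_s=x^*$. Otherwise we normalize. For $R>0$, replacing $C,f,\psi,F,h$ by
$$C/R,\quad R^{-2}f(R\,\cdot),\quad R^{-2}\psi(R\,\cdot),\quad R^{-1}F(R\,\cdot),\quad R^{-1}h(R\,\cdot)$$
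preserves the structural constants. We may therefore assume that $\|Gx^*\|=1$.

Put $y_s=T_\lambda x_s$ and $g_s=\mu Fy_s-\gamma h(x_s)$, so that $x_s-y_s=-sg_s$. Lemma 2.1(i) gives
$$\|x_s-x^*\|+\|g_s\|\lesssim1,\qquad cs\|x_s-x_t\|\le|s-t|\,\|g_t\|.$$
Combining (2.1) at $z=u(s/\lambda)$ with $\Delta_{s/\lambda}(y_s)\ge0$, we find
$$\langle g_s-Gu(s/\lambda),\,y_s-u(s/\lambda)\rangle\lesssim s.$$
Since $\|g_s-Gy_s\|\lesssim s$, the difference $z_s=x_s-u(s/\lambda)$ satisfies $\|z_s\|\lesssim\sqrt s$. Moreover, $\|z_s-z_t\|\lesssim(s-t)/s$ for $s/2\le t<s$.

These two bounds imply $\|z_s-z_t\|^2\lesssim\sqrt s-\sqrt t$ for all $0<t<s\le1$, and this estimate telescopes. Lemma 2.2 and Proposition 3.1 finish the proof. ∎

Our main theorem concerns the explicit algorithm.

**Theorem 3.3.** *Assume (1.4), (C1)–(C3) and the standing assumptions of Section 2. Let $\{x_n\}$ be generated by (1.2) from $x_0\in H$, and put $R=\|x_0-x^*\|+\|Gx^*\|$. Then $x_n\to x^*$. Moreover, for all $N\ge1$ and $n_0<\dots<n_N$,*

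$$\sum_{k=1}^N\|x_{n_k}-x_{n_{k-1}}\|^2\le MR^2N^{(2/\pi)\arcsin\beta},\tag{3.5}$$

*where $M$ depends only on the structural constants.*

*Proof.* If $R=0$, the sequence is constant. Otherwise rescale as above so that $R=1$.

Call a nonnegative sequence $(A_j)$ *admissible* if $\sum_{j\in J}A_j\lesssim|J|^a$ for every nonempty finite set $J$. Sequences with sum $O(1)$ are admissible. Admissibility is preserved by sums, shifts and convolution with $(2^{-\nu j})_{j\ge0}$. An admissible sequence is $O(1)$, and it tends to zero because $a<1$.

**(1) The iterates have bounded length on each block.** Write
$$y_n=T_{\lambda_n}x_n,\qquad r_n=x_n-y_n,\qquad g_n=\mu Fy_n-\gamma h(x_n),$$
so that $x_{n+1}=y_n-\theta_ng_n$. Since $\|x_{n+1}-x^*\|\le(1-c\theta_n)\|x_n-x^*\|+\theta_n$, the quantities $\|x_n-x^*\|$, $\|r_n\|$ and $\|g_n\|$ are $O(1)$.

Using (2.1) with $z=x^*$ and with $z=y_n$, we get
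$$\Phi(y_n)\lesssim\|r_n\|,\qquad\Phi(y_{n+1})\le\Phi(y_n)-2c_1\|r_{n+1}\|^2+O(\theta_n)\|r_{n+1}\|,$$
where $2c_1=1/\lambda_+-L/2>0$. Hence, for every $\Lambda>0$, Young's inequality gives

$$(1+\Lambda\theta_n)\Phi(y_{n+1})+c_1\|r_{n+1}\|^2\le\Phi(y_n)+O_\Lambda(\theta_n^2).\tag{3.6}$$

Choose $\log(1+\Lambda)=K+1$, and note that $1+\Lambda\theta_n\ge(1+\Lambda)^{\theta_n}$. Lemma 2.3(i) with $\alpha=1$ shows that $p_n:=\Phi(y_n)/\theta_n\lesssim1$. Dividing (3.6) by $\theta_n$ then gives
$$c_1\|r_{n+1}\|^2/\theta_n\le p_n-p_{n+1}+O(\delta_n+\theta_n).$$
The number $s_n=\|x_{n+1}-x_n\|$ differs from $\|r_n\|$ by $O(\theta_n)$. By (2.6), it therefore satisfies the second hypothesis of Lemma 2.4. The first hypothesis follows from Lemma 2.1(i) and (iii), since
$$s_{n+1}\le(1-c\theta_{n+1})s_n+\|T_{\lambda_{n+1}}x_n-y_n\|+(\theta_n-\theta_{n+1})\|g_n\|.$$
We conclude that

$$\|r_n\|\lesssim\theta_n,\qquad\sum_{n\in I_j}\|x_{n+1}-x_n\|\lesssim1.\tag{3.7}$$

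**(2) Comparison with a proximal sequence.** Define
$$v_0=y_0,\qquad v_{n+1}=(I+\lambda_{n+1}\partial\Phi)^{-1}(v_n-\theta_nGv_n).$$
Add (2.1), for $x=x_{n+1}$ and $z=v_{n+1}$, to the subgradient inequality at $v_{n+1}$ tested at $y_{n+1}$. After Young's inequality, this gives
$$\|y_{n+1}-v_{n+1}\|^2\le\|x_{n+1}-(I-\theta_nG)v_n\|^2+\lambda_{n+1}L\|r_{n+1}\|^2.$$
By (3.7), $x_{n+1}=(I-\theta_nG)y_n+O(\theta_n^2)$. Thus
$$\|y_{n+1}-v_{n+1}\|^2\le(1-c\theta_n)\|y_n-v_n\|^2+O(\theta_n^2).$$
Lemma 2.3(ii) and (3.7) yield

$$\|x_n-v_n\|\lesssim\theta_n^{\nu/2}.\tag{3.8}$$

In particular, $\|Gv_n\|\lesssim1$.

**(3) The proximal sequence follows the curve $u$.** Put
$$t_n=\theta_n/\lambda_{n+1},\qquad u_n=u(t_n),\qquad e_n=\|v_n-u_n\|,\qquad d_n=v_n-v_{n+1}.$$
Note that $|t_{n+1}-t_n|\lesssim\theta_n\delta_n$. Choose a positive integer $i_0\lesssim1$ such that $P_j=[2^{-j-i_0},2^{-j+i_0}]$ contains $[t_n/2,2t_n]$ for all $n\in\bar I_j$. Set
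$$\Omega_j=2^j\big(\varphi(2^{-j+i_0})-\varphi(2^{-j-i_0})\big).$$

For a finite set $J\subset\mathbb Z$, apply Lemma 2.2 to the chain $u(2^{-i})$, $i\in J\cup(J+1)$. By (3.2),
$$\sum_{i\in J}2^i\big(\varphi(2^{-i})-\varphi(2^{-i-1})\big)\lesssim|J|^a.$$
Hence $(\Omega_j)$ is admissible. Proposition 3.1 also gives

$$\operatorname{length}(u|_{P_j})\lesssim\sqrt{\Omega_j},\qquad|\langle Gu(s),u(t)-u(s)\rangle|\lesssim\Omega_j\quad(s,t\in P_j).\tag{3.9}$$

Let $L_j=\sum_{n\in I_j}\|u_{n+1}-u_n\|$. This is at most the length of $u|_{P_j}$ plus twice the arc length traversed during the steps with $t_{n+1}>t_n$. By (C2) and Proposition 3.1(ii), each such step has length $O(|\lambda_{n+2}-\lambda_{n+1}|)$. Thus
$$L_j\lesssim\sqrt{\Omega_j}+\sum_{n\in I_j}|\lambda_{n+2}-\lambda_{n+1}|,$$
and $(L_j^2)$ is admissible.

The point $u_n$ is fixed by the contraction that sends $v_n$ to $v_{n+1}$. Consequently,
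$$\|v_{n+1}-u_n\|\le(1-c\theta_n)e_n,\qquad e_{n+1}\le(1-c\theta_n)e_n+\|u_{n+1}-u_n\|.$$
By Lemma 2.3(iii) and Cauchy–Schwarz, $(\max_{\bar I_j}e_n^2)$ is admissible. Summing the recursion gives $c\sum_{I_j}\theta_ne_n\le\max_{I_j}e_n+L_j$. It follows that

$$A_j:=\Omega_j+L_j^2+\max_{n\in\bar I_j}e_n^2+\sum_{n\in I_j}\theta_ne_n^2\quad\text{is admissible}.\tag{3.10}$$

**(4) An energy estimate.** We prove that

$$E_j:=\sum_{n\in I_j}\|d_n\|^2/\theta_n\quad\text{is admissible}.\tag{3.11}$$

The argument adapts the regularizing estimates for subgradient flows in [15].

The vector $d_n/\lambda_{n+1}-t_n(Gv_n-Gu_n)$ is a subgradient of $\Delta_{t_n}$ at $v_{n+1}$. Testing at $v_n$ and at $u_n$ gives
$$\Delta_{t_n}(v_{n+1})\le\Delta_{t_n}(v_n)-\frac{\|d_n\|^2}{\lambda_{n+1}}+O(\theta_ne_n\|d_n\|),\qquad\Delta_{t_n}(v_{n+1})\lesssim(\|d_n\|+\theta_ne_n)e_n.$$
Write $W_n=\Delta_{t_n}(v_n)/\theta_n$ and $W_n'=\Delta_{t_n}(v_{n+1})/\theta_n$. For every $\Lambda>0$ we obtain

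$$(1+\Lambda\theta_n)W_n'+\frac{\|d_n\|^2}{2\lambda_+\theta_n}\le W_n+O_\Lambda(\theta_ne_n^2).\tag{3.12}$$

To compare $W_{n+1}$ with $W_n'$, we use the identity
$$\Delta_t(z)=\Delta_s(z)-\Delta_s(u(t))+\langle tGu(t)-sGu(s),\,z-u(t)\rangle.$$
Take $n\in I_j$, $s=t_n$, $z=v_{n+1}$ and $t\in P_j$, and put $\chi=\langle Gu(s),z-u(s)\rangle$. We have $\|z-u(t)\|\lesssim\sqrt{A_j}$. So (3.1) and (3.9) give
$$0\le\Delta_t(z)\le\Delta_s(z)+(t-s)\chi+O\big(|t-s|A_j+\theta_n\sqrt{A_j}\,\|u(t)-u(s)\|\big).$$
The choices $t=2s$ and $t=s/2$ show that $s|\chi|\le2\Delta_s(z)+O(\theta_nA_j)$. The choice $t=t_{n+1}$ then gives

$$W_{n+1}\le e^{\alpha\delta_n}W_n'+O\big(\delta_nA_j+\sqrt{A_j}\,\|u_{n+1}-u_n\|\big),\tag{3.13}$$

where $\alpha\lesssim1$ does not depend on $\Lambda$.

Now fix $\Lambda$ by $\log(1+\Lambda)=\alpha K+1$. By (3.12) and (3.13), $W_n$ satisfies the recursion of Lemma 2.3, with $W_0\lesssim1$ and $\sum_{I_j}b_n\lesssim A_j$. Hence $A_j':=A_j+\max_{\bar I_j}W_n$ is admissible.

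By (3.12), $W_n'\lesssim A_j'$ on $I_j$. By (3.13) and (2.6), $\sum_{I_j}(W_{n+1}-W_n')\lesssim A_j'$. Summing (3.12) over $I_j$ therefore gives $E_j\lesssim A_j'$, which proves (3.11).

**(5) The proximal sequence has bounded length on each block.** Put $w_n=d_n/\lambda_{n+1}$, so that $w_n-t_nGv_n\in\partial\Phi(v_{n+1})$. Monotonicity of $\partial\Phi$ at $v_{n+1}$ and $v_{n+2}$ gives
$$\|w_{n+1}\|\le\|w_n-t_nGv_n+t_{n+1}Gv_{n+1}\|\le(1-c\theta_n)\|w_n\|+O(\theta_n\delta_n).$$
The last inequality uses the Lipschitz bound for $I-\theta_nG$. By (2.6), an interval $[k,n)$ meets $O(1+\Theta(k,n))$ blocks. Since $E_j\lesssim1$, Lemma 2.4 applies to $\|w_n\|$ and yields

$$\sum_{n\in I_j}\|d_n\|\lesssim1.\tag{3.14}$$

**(6) Conclusion.** For a sequence $z=(z_n)$, let $Q_j(z)$ be the supremum of the sums of squared increments of $z$ along increasing indices in $I_j$. By (3.7), (3.8) and (3.14),
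$$Q_j(x-v)\lesssim2^{-\nu j/2}.$$
Also $Q_j((u_n))\le L_j^2$.

For the remaining difference $v_n-u_n$, we use the elementary inequalities
$$\tfrac12\|z-z'\|^2\le\big\|\,\|z\|z-\|z'\|z'\,\big\|\le(\|z\|+\|z'\|)\|z-z'\|.$$
The first follows from $\langle\|z\|z-\|z'\|z',z-z'\rangle\ge\frac12(\|z\|+\|z'\|)\|z-z'\|^2$. The middle expression obeys the triangle inequality, so
$$Q_j((v_n-u_n))\le2\sum_{n,\,n+1\in I_j}(e_n+e_{n+1})\big(\|d_n\|+\|u_{n+1}-u_n\|\big)\lesssim\sqrt{A_jE_j}+A_j.$$
Thus $(Q_j(x))$ is admissible. By (3.8)–(3.10), so is
$$Z_j=\max_{n\in I_j}\|x_n-u(2^{-j})\|^2.$$
In particular $Z_j\to0$, and Proposition 3.1(iii) gives $x_n\to x^*$.

Finally, let $n_k\in I_{j_k}$ and $J=\{j_0,\dots,j_N\}$. We separate the increments that stay within one block from those that change blocks:
$$\sum_{k=1}^N\|x_{n_k}-x_{n_{k-1}}\|^2\le\sum_{j\in J}\big(Q_j(x)+6Z_j\big)+3\sum_{k=1}^N\|u(2^{-j_k})-u(2^{-j_{k-1}})\|^2.$$
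Both sums on the right are $O(N^a)$, by admissibility and Lemma 2.2. ∎

We say that $\{x_n\}$ makes $N$ *$\varepsilon$-jumps* if there are indices $k_1<l_1\le k_2<\dots\le k_N<l_N$ with $\|x_{l_i}-x_{k_i}\|\ge\varepsilon$ for every $i$. Its *$q$-variation* is the supremum of $(\sum_k\|x_{n_k}-x_{n_{k-1}}\|^q)^{1/q}$ over increasing sequences of indices.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, there is $M'$, depending only on the structural constants, with the following properties.*

*(i) For every $\varepsilon>0$, the number of $\varepsilon$-jumps is at most $M'(R/\varepsilon)^{q_*}$.*

*(ii) For every $q>q_*$, the $q$-variation is $O_q(R)$. If $\beta=0$, this also holds for $q=2$.*

*(iii) Given $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, put $k_0=0$ and $k_{i+1}=k_i+g(k_i)$. For some $i\le M'(R/\varepsilon)^{q_*}$, the set $\{x_n:k_i\le n\le k_{i+1}\}$ has diameter less than $\varepsilon$.*

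*Proof.* If there are $N$ jumps, then (3.5) gives $N\varepsilon^2\le MR^2(2N)^a$. This proves (i), and (iii) follows from (i). By (i), the $k$th largest increment along any increasing sequence of indices is $O(Rk^{-1/q_*})$. This proves (ii) for $q>q_*$. The case $\beta=0$, $q=2$ is (3.5) itself. ∎

**Corollary 3.5.** *Under the assumptions of Theorem 3.3, suppose that $F$ is a gradient, for example a strongly positive self-adjoint operator. Then one may take $\beta=\gamma\rho/(\mu\eta)$. In particular, under (C1)–(C3) and with $\rho<1$, Xu's algorithm*

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)T_{\lambda_n}x_n\tag{3.15}$$

*makes $O\big((R/\varepsilon)^{\pi/\arccos\rho}\big)$ $\varepsilon$-jumps.*

*Proof.* Take $\nabla\psi=\mu F$, $m=\mu\eta$ and $B=-\gamma h$, and note that $\gamma\rho<\tau\le\mu\eta$. For (3.15), take $F=I$ and $\mu=\gamma=1$, so that $\tau=1$. ∎

The exponents are already optimal for (3.15). The example uses one of the classical helices of von Neumann and Schoenberg [16].

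**Theorem 3.6.** *Let $\beta=\rho\in[0,1)$ and assume (C1)–(C3). There are an infinite-dimensional Hilbert space $H$ and a linear map $h$ of norm $\rho$ such that the following hold for (3.15) with $C=H$ and $x_0=0$.*

*(i) For every $N\ge1$, there is a convex $f$ with $L$-Lipschitz gradient, $S\neq\emptyset$ and $R\le2$, and there are indices $n_0<\dots<n_N$, such that*
$$\|x_{n_k}-x_{n_{k-1}}\|\ge\tfrac12N^{-1/q_*}\qquad(1\le k\le N).$$
*Thus the orders in (3.5) and Corollary 3.4(i) are attained.*

*(ii) There is a single such $f$ for which the $q$-variation is infinite for every $0<q<q_*$.*

*Proof.* We first construct $G=I-h$ and a curve $z:[0,1]\to H$ with $z(0)=0$ and

$$\langle Gz(t),z(t')-z(t)\rangle=0,\qquad\|z(t')-z(t)\|^2=(t'-t)^\sigma\qquad(t\le t').\tag{3.16}$$

If $\rho=0$, take $G=I$ and $z(t)=\mathbf 1_{[0,t]}$ in $L^2(0,1)$.

If $\rho>0$, regard $L^2(0,\infty;\mathbb C)$ as a real Hilbert space. Let $G$ be multiplication by $\zeta=e^{i\omega}\cos\omega$, where $\omega=\arcsin\rho$. Then $\|h\|=|1-\zeta|=\rho$. Put
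$$z(t)(\xi)=(e^{i\xi t}-1)\xi^{-(1+\sigma)/2}.$$
For $t\ge0$,
$$k(t):=\int_0^\infty(e^{-i\xi t}-1)\xi^{-1-\sigma}d\xi=\Gamma(-\sigma)e^{i\pi\sigma/2}t^\sigma.$$
Since $\omega+\pi\sigma/2=\pi/2$, the number $\zeta k(t)$ is purely imaginary. Hence
$$\langle Gz(t),z(t')-z(t)\rangle=\operatorname{Re}\big[\zeta\,(k(t'-t)-k(t')+k(t))\big]=0.$$
Also, $\|z(t')-z(t)\|^2=-2\operatorname{Re}k(t'-t)$ is a positive multiple of $(t'-t)^\sigma$. Rescaling $z$ gives (3.16).

Now take a finite or infinite sequence $t_0<t_1<\cdots$ in $[0,1]$ and tolerances $\varepsilon_k>0$. Let $C_k$ be the closed convex hull of $z([t_k,1])$. These sets are nested, lie in the unit ball, and contain $z(1)$. By (3.16), $z(t_k)$ solves the variational inequality for $G$ on $C_k$. We construct
$$f=\tfrac12\sum_kb_k\operatorname{dist}(\cdot,C_k)^2,\qquad b_k>0,\quad\sum_kb_k\le L.$$

Start with $b_0=L/2$, and suppose that $b_0,\dots,b_k$ have been chosen. The corresponding partial sum has solution set $C_k$. By Theorem 3.3, its iterates converge to $z(t_k)$. Choose an index $n_k$, larger than those chosen earlier, at which the distance to $z(t_k)$ is less than $\varepsilon_k/2$.

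The gradient of the remaining terms at $x$ has norm at most $\|x-z(1)\|\sum_{i>k}b_i$. So there is $b_k'>0$ such that these terms move the $n_k$th iterate by less than $\varepsilon_k/2$ whenever $\sum_{i>k}b_i\le b_k'$. Set
$$b_{k+1}=2^{-k-2}\min(L,b_0',\dots,b_k').$$

The resulting $f$ has $S=\bigcap_kC_k\ne\emptyset$ and $R\le2$, and its iterates satisfy $\|x_{n_k}-z(t_k)\|<\varepsilon_k$ for all $k$.

For (i), take $t_k=k/N$ and $\varepsilon_k=\frac14N^{-\sigma/2}$. For (ii), take $t_k=1-1/\log(k+3)$ and $\varepsilon_k=2^{-k}$. For large $k$, the increments are then comparable to $(k\log^2k)^{-1/q_*}$. ∎

Finally we show that (C3) is necessary. The construction is a finite version of the phenomenon behind the counterexamples to norm convergence of Baillon [17] and Hundal [18].

**Theorem 3.7.** *Assume (C1) and (C2), and suppose that (C3) fails. For every $N\ge1$, there is an instance of (3.15) whose iterates make $N$ jumps of size $1/4$. In this instance $C=H=L^2(\mathbb R)$, $h$ is constant, $f$ is convex with $L$-Lipschitz gradient, $S\neq\emptyset$ and $R\le4$.*

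*Proof.* Put $p=\exp(-1/N^2)$. Suitable translates of a Gaussian are unit vectors $\xi_k$ with $\langle\xi_k,\xi_j\rangle=p^{(k-j)^2}$. For $0\le k\le N^2$, let
$$z_k=p^k\xi_k,\qquad C_k=\operatorname{conv}\{z_k,\dots,z_{N^2}\}.$$
For $j>k$,
$$\langle z_{k+1}-z_k,z_j\rangle=p^{k+j}\big(p^{1+(j-k-1)^2}-p^{(j-k)^2}\big)\ge0,$$
with equality when $j=k+1$. Thus $z_{k+1}=\operatorname{Proj}_{C_{k+1}}z_k$. Furthermore,
$$\|z_{(i+1)N}-z_{iN}\|\ge e^{-1}\sqrt{1-e^{-2}}>\tfrac13\qquad(0\le i<N).\tag{3.17}$$

We claim that there are $b_k>0$ such that the gradient flow of
$$f_1=\tfrac12\sum_{k=1}^{N^2}b_k\operatorname{dist}(\cdot,C_k)^2,$$
started at $z_0$, passes successively at distance less than $1/50$ from $z_0,\dots,z_{N^2}$.

Suppose that the first $k$ terms achieve this up to $z_k$. A sufficiently small $b_{k+1}$ preserves these finitely many strict inequalities. The new flow, if started exactly at $z_k$, follows the segment towards $z_{k+1}$ and converges to it, because the earlier terms have zero gradient on $C_k$. Convex gradient flows are nonexpansive, so the trajectory from $z_0$ later comes at distance less than $1/50$ from $z_{k+1}$. This proves the claim.

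Since (C3) fails, there are indices $n\to\infty$ with $\theta_{n'}/\theta_n\to0$, where $n'=n+\lceil1/\theta_n\rceil$. For each such $n$, put $\varepsilon=\sqrt{\theta_n\theta_{n'}}$, and run (3.15) with
$$f=\varepsilon f_1,\qquad h\equiv z_0,\qquad x_0=z_0.$$
For large $n$, the gradient of $f$ is $L$-Lipschitz. Also $S=\{z_{N^2}\}$, $R\le4$, and $\|x_k-z_{N^2}\|\le2$ for all $k$. With constants independent of $n$,
$$\|x_{k+1}-z_0\|\le(1-\theta_k)\|x_k-z_0\|+O(\varepsilon).$$
Use $\theta_k\ge\theta_n$ for $k\le n$, and then $n'-n\le2/\theta_n$. This gives $\|x_{n'}-z_0\|=O(\varepsilon/\theta_n)\to0$.

From index $n'$ on, the iteration is Euler's scheme for the flow of $f_1$, with steps $\varepsilon\lambda_k$ and an error $O(\theta_{n'})$ per step. Over a fixed interval of flow time, these errors total $O(\theta_{n'}/\varepsilon)\to0$. Since $\nabla f_1$ is Lipschitz, the scheme converges to the flow uniformly on that interval.

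For large $n$, the iterates therefore pass successively within $1/25$ of $z_0,z_N,\dots,z_{N^2}$. By (3.17) and $\frac13-\frac2{25}>\frac14$, they make $N$ jumps of size $1/4$. ∎

**Remark 3.8.** Under (C1) and (C2), Corollary 3.4 and Theorem 3.7 show that dimension-free jump bounds hold exactly when (C3) does. For example, weights of order $1/(n\log n)$ satisfy the conditions of [4] but admit no such bound. We do not determine the best exponent in a fixed finite dimension, nor whether the $q_*$-variation is always finite when $\beta>0$.
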